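# Policy Size and Sample Size in Monte Carlo Bayesian Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo Bayesian reinforcement learning (MC-BRL) plans with $K$ models drawn from a prior. Wang, Won, Hsu and Lee (2012) showed that if it outputs a policy graph with $n$ nodes, then sampling adds $O(\sqrt{n\ln n/K})$ to the normalized regret, for fixed action and observation sets. This paper determines the best dependence on $n$ that holds for all discount factors. We consider tasks with a bounded number of states, whose dynamics use a bounded number of tosses per step of $d$ coins with unknown biases. For priors satisfying a tail condition, which uniform and Beta priors meet, $n\ln n$ can be replaced by $\sqrt n$ when $d=1$ and by $n$ when $d=2$. Both replacements are optimal in the worst case over such priors. When $d\ge3$, the original bound is optimal, including its logarithm. The lower bounds use a three-state partially observable task with effective horizon $n^3$, and they apply to every algorithm that accesses the prior through samples. We also determine the optimal dependence for unrestricted priors, when up to $n$ actions are allowed.

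## 1. Introduction

Planning against a continuous prior over models is difficult. MC-BRL (Wang et al., 2012) replaces the prior with $K$ sampled hypotheses and solves the resulting partially observable Markov decision process (POMDP). Its guarantee is output-sensitive. If the solver returns an $n$-node policy graph that is $\delta$-optimal for the sampled problem, then the regret under the true prior is, at a fixed confidence level, at most

$$\frac{R_{\max}}{1-\gamma}\sqrt{\frac{\Psi(n)}{K}}+\delta, \tag{1}$$

where $\Psi(n)=O(n|O|\ln n+n\ln|A|)$.

This $\Psi$ comes from counting policy graphs. Many graphs, however, have nearly the same value as a function of the unknown parameters. When there are few parameters, as in most of the experiments of Wang et al., counting may greatly overstate a graph's ability to overfit.

We show that counting is wasteful for one or two unknown probabilities and exact, up to a constant, for three. The upper bounds follow from the observation that the value of a policy graph is determined by two convex functions of the log-odds of the parameters. The lower bounds follow from a graph that evaluates a large table indexed by several unknown probabilities, without ever estimating all of them and holding the estimates together. Table 1 summarizes the results.

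*Table 1.* The optimal order $\Phi$ of $\Psi(n)$ in (1). The worst case is over all discount factors and all tasks with $|A|\le n$ and $2\le|O|\le n^{1/5}$, with $|S|$ and the degree $r$ bounded by constants (at least 3 and 2, respectively). The degree $r$ and the spread $\Lambda$ are defined in Section 2.1.

| Unknown probabilities | Priors with $\Lambda\le4^d$ | All priors |
|---|---|---|
| $d=1$ | $\sqrt n$ | $n$ |
| $d=2$ | $n$ | $n\lvert O\rvert\ln n$ |
| $d\ge3$ | $n\lvert O\rvert\ln n$ | $n\lvert O\rvert\ln n$ |

The upper bound $n|O|\ln n$ is that of Wang et al. We prove the other three upper bounds and all the lower bounds.

## 2. Background

### 2.1. MC-BRL and Policy Graphs

A task has finite sets $S,A,O$ of states, actions and observations, a known initial state distribution, known rewards $|R(s,a,s')|\le R_{\max}$, and a discount factor $\gamma\in(0,1)$. Its dynamics $Q_\theta(s',o\mid s,a)$ depend on $d$ unknown probabilities $\theta\in(0,1)^d$. The task has *degree* $r\ge1$ if every entry of $Q_\theta$ is a nonnegative linear combination of the products

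$$\prod_{i=1}^d\theta_i^{k_i}(1-\theta_i)^{r-k_i},\qquad k\in\{0,\dots,r\}^d .$$

This holds whenever a step can be simulated with known randomness and at most $r$ tosses of each $\theta_i$-coin.

Let $x_i=\log_2(\theta_i/(1-\theta_i))$ denote the log-odds. The *spread* of a prior $b$ is

$$\Lambda=\sum_{z\in\mathbb Z^d}\sqrt{b_z},\qquad b_z=b\big(x\in z+[0,1)^d\big).$$

Always $\Lambda\ge1$. Summing the series gives $\Lambda<4^d$ for the uniform prior. The spread is finite for every bounded density and every product of Beta distributions, since $b_z$ then decays geometrically. A prior on $[0.1,0.9]^d$ meets at most $8^d$ cubes, so it has $\Lambda\le3^d$.

A *policy graph* has a start node, an action at each node, and one outgoing edge per node and observation. Its size $|\pi|$ is its number of nodes.

Let $V(\pi,\theta)$ be the discounted value of a policy $\pi$ in model $\theta$. MC-BRL draws $\theta^1,\dots,\theta^K$ independently from $b$. The values of $\pi$ in the true problem $\mathcal P$ and the sampled problem $\hat{\mathcal P}$ are

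$$V_\pi=E_{\theta\sim b}V(\pi,\theta),\qquad \hat V_\pi=\frac1K\sum_{k=1}^KV(\pi,\theta^k).$$

Let $\pi^\star$ and $\hat\pi^\star$ maximize these two values over all history-dependent policies. Theorem 1 of Wang et al. (2012) states that with probability at least $1-\tau$, an output $\hat\pi$ of size $n$ with $\hat V_{\hat\pi^\star}-\hat V_{\hat\pi}\le\delta$ satisfies

$$V_{\pi^\star}-V_{\hat\pi}\le\frac{2R_{\max}}{1-\gamma}\sqrt{\frac{2\big((n|O|+2)\ln n+n\ln|A|+\ln(4/\tau)\big)}{K}}+\delta. \tag{2}$$

### 2.2. Related Works

Uniform convergence bounds for policy search go back to (Kearns et al., 1999; Ng & Jordan, 2000). For learning from sampled models, Tamar et al. (2022) give stability bounds, together with a lower bound exponential in the horizon on a growing state space. Our hard task shares their pattern of an identifying signal followed by one decision. Rimon et al. (2022) obtain dimension-dependent bounds by estimating a smooth prior density. These results are not expressed in terms of policy size, and we know of no earlier improvement of (2) or lower bound matching it.

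Deterministic automata with $n$ states over an alphabet of size $w\ge2$ have VC-dimension $\Theta(nw\ln n)$ (Ishigami & Tani, 1997). That result chooses the input words freely. In our lower bounds, a graph sees only independent tosses of at most three unknown coins.

The closest techniques come from finite-memory statistics. Hellman and Cover (1970) test a coin with a random walk. Leighton and Rivest (1986) use the Markov chain tree theorem to show that $n$ states estimate a bias no more accurately than order $1/\sqrt n$. Berg et al. (2021) attain this accuracy deterministically, with about $\sqrt n$ tests of $\sqrt n$ states each. Our $\sqrt n$ entry builds on these ideas, but requires control of all value functions at once. Our bound for $d=1$ and unrestricted priors uses the rational-function view of (Mossel & Peres, 2005; Aaronson & Drucker, 2011). We also borrow the sharing of short table blocks from circuit synthesis (Lupanov, 1958), and the hypercube method for statistical lower bounds (Assouad, 1983).

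## 3. The Coins-and-Doors Problem

### 3.1. Model

Let $d\le3$. The task has states *wait*, *win* and *lose*, and observations $\{0,\dots,w-1\}$. It starts in *wait*, where the actions are as follows.

- $\mathrm{toss}_i$, for $i\le d$, shows 1 with probability $u_i=\theta_i^2+(1-\theta_i)^2$ and shows 0 otherwise. We call this *coin $i$*.
- $\mathrm{flip}$ shows a fair bit.
- $\mathrm{roll}$ shows a uniform element of $\{0,\dots,v-1\}$, where $v\le w$ is a power of two.
- $\mathrm{open}_{+}$ leads to *win* with probability $\theta_1$ and to *lose* otherwise. For $\mathrm{open}_-$, the two probabilities are exchanged.

Only opening a door changes the state, and *win* and *lose* are absorbing. Each step ending in *win* earns $1$, each step ending in *lose* earns $-1$, and other steps earn $0$. Unspecified observations are 0. The task has degree 2. In the *extended* task, there are further actions that toss coins of known bias.

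For coin $i$ we fix $m_i$ *levels*. These are possible values of $\log_2(u_i/(1-u_i))$, each at least 1. A *cell* $c=(c_1,\dots,c_d)$ selects one level for each coin, so there are $M=m_1\cdots m_d$ cells. For a cell $c$ and a sign $y$, define the hypothesis $\theta(c,y)$ by

$$2\theta_1-1=y\,g_c,\qquad g_c=\sqrt{2u_1-1},\qquad 2\theta_i-1=\sqrt{2u_i-1}\quad(i>1).$$

Since $u_1\ge2/3$, we have $g_c\in[1/2,1]$. If all levels lie in $[1,2]$, then $u_i\le4/5$ and $\theta(c,y)\in[0.1,0.9]^d$.

The tosses carry information about $c$ but none about $y$. Suppose a policy opens door $Y\in\{\pm1\}$ at time $T$, with $Y=0$ if it never opens one. Then $\mu_\pi(c)=E[\gamma^TY]\in[-1,1]$ does not depend on $y$, and

$$(1-\gamma)V(\pi,\theta(c,y))=y\,g_c\,\mu_\pi(c). \tag{3}$$

### 3.2. Policy

Given a table $\sigma$ assigning a sign to every cell, we want a small graph $\pi_\sigma$ that opens door $\sigma(c)$ in cell $c$. Its building block is a *filter*: a subgraph that tests whether a coin is at a specified level, and then accepts or rejects. For $m$ levels in $[1,2]$, we will construct filters with $O(m)$ nodes each.

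With two coins of $m$ levels each, the obvious graph repeats all filters of the second coin for each level of the first. This takes order $m^3$ nodes. We instead guess the level of the second coin, consult the table, forget the first level, and only then check the guess. This takes order $m^2$ nodes.

In general, let the $m_i$ and a block length $h$ be powers of two, with $hv$ dividing $m_d$. Split the levels of coin $d$ into blocks of length $h$. The graph $\pi_\sigma$ repeats the following trial, returning to its start node whenever a filter rejects.

1. For $i=1,\dots,d-1$, draw a candidate $c_i$ uniformly with a binary tree of flips, and run its filter. Each prefix $(c_1,\dots,c_i)$ has its own copy of that filter.
2. Draw a block $\beta$ uniformly, with a binary tree of flips whose leaves are roll nodes. Each prefix $(c_1,\dots,c_{d-1})$ has its own tree.
3. Let $p\in\{\pm1\}^h$ be the restriction of $\sigma(c_1,\dots,c_{d-1},\cdot)$ to $\beta$. The edge selecting $\beta$ leads to a tree of flips indexed only by $(\beta,p)$ and shared by all prefixes. This tree draws $c_d\in\beta$ uniformly.
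4. Enter a copy of the filter for $c_d$ indexed only by $c_d$ and the sign $p(c_d)$. If it accepts, open the door with that sign.

An edge in step 3 stores $h$ entries of the table. Taking $h$ of order $\ln n$ produces the logarithm in Table 1.

### 3.3. Fully Observable Environments

Partial observability is used only to hide $y$ inside $\theta_1$. In the *fully observable variant*, the state records the latest outcome, the unknown probabilities are $u_1,\dots,u_d$ themselves, and one further unknown bit $y$ names the winning door. Equation (3) then holds with $g_c=1$.

## 4. Theoretical Analysis

We state the upper bounds first. All proofs are in the supplementary material below.

**Theorem 1.** *Consider a task of degree $r$ with $d\le3$ unknown probabilities, and a prior with spread $\Lambda<\infty$. Let*

$$U(n)=\Lambda^2\,(r|S|n)^{d/2}.$$

*For any $\tau\in(0,1)$, with probability at least $1-\tau$, every policy graph $\hat\pi$ with $\hat V_{\hat\pi^\star}-\hat V_{\hat\pi}\le\delta$ satisfies*

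$$V_{\pi^\star}-V_{\hat\pi}\le\frac{CR_{\max}}{1-\gamma}\sqrt{\frac{U(|\hat\pi|)+\ln(2/\tau)}{K}}+\delta,$$

*where $C$ is an absolute constant. If $d=1$, the same holds for every prior with $U(n)=r|S|n$.*

For a fixed task with one unknown probability and a prior of finite spread, graphs with $o(K^2)$ nodes therefore generalize. Bound (2) covers only $o(K/\ln K)$ nodes. For two unknown probabilities, as in the semi-tied Chain problem of Wang et al., the logarithm disappears. Theorem 1 does not depend on $|A|$ or $|O|$, but unlike (2) it depends on $|S|$.

A matching lower bound must show that the regret is large even though a small graph nearly solves $\hat{\mathcal P}$. Otherwise the term $\delta$ in (1) could account for the regret.

**Theorem 2.** *For every $\kappa\in(0,1)$ there are $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, $2\le w\le n^{1/5}$ and $K\ge1$, and let $\Phi$ be an entry of Table 1 with $|O|=w$. Then there are a three-state task of degree 2 with $d$ unknown probabilities, $w$ observations and $R_{\max}=1$, a finite family of priors, and a number*

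$$\Delta\ge\frac{c_0}{1-\gamma}\min\Big\{1,\sqrt{\Phi/K}\Big\}$$

*such that the following holds. For every possibly randomized algorithm that maps $K$ sampled hypotheses to a policy $\hat\pi$ of any size, some prior in the family makes the following two events occur together with probability at least $1/2$:*

1. *$V_{\pi^\star}-V_{\hat\pi}\ge\Delta$.*
2. *Each of $\mathcal P$ and $\hat{\mathcal P}$ has a $\kappa\Delta$-optimal policy graph with at most $n$ nodes.*

*For the left column, the task has at most seven actions, the priors are supported on $[0.1,0.9]^d$, and any $\gamma\ge1-n^{-3}$ may be used. For the right column, the task has at most $n$ actions, and any $\gamma$ sufficiently close to 1 may be used.*

To see that Table 1 follows, suppose that (1) holds with probability greater than $1/2$ for some nondecreasing $\Psi$, even with $\delta$ replaced by $B\delta$ for a constant $B\ge1$. Take $\kappa=1/(2B)$ and $K\ge\Phi$. Let the solver of MC-BRL return the best graph for $\hat{\mathcal P}$ with at most $n$ nodes. With positive probability, (1) and both events of Theorem 2 hold, so

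$$\Delta\le\frac1{1-\gamma}\sqrt{\Psi(n)/K}+\frac\Delta2 .$$

Hence $\Psi(n)\ge c_0^2\Phi/4$. Theorem 1 and (2) supply the matching upper bounds.

Theorem 2 is a worst-case statement. Its priors depend on $n$ and $K$, and it makes no claim about a particular prior such as the uniform one. Its task is partially observable. For constant $|O|$, the same table holds for fully observable tasks with $d$ unknown probabilities and one unknown bit (Section C).

## 5. Conclusion

We have determined the optimal dependence of the MC-BRL guarantee on policy size for the classes of tasks in Table 1. Under a tail condition on the prior, it changes from $\sqrt n$ to $n$ to $n\ln n$ as the number of unknown probabilities goes from one to three. Without the condition, the same progression starts at $n$.

Two questions remain. One is the correct rate for large observation sets. Some restriction on $|O|$ is necessary in the left column, since Theorem 1 gives $O(n^{3/2})$ for $d=3$ regardless of $|O|$. The other is the joint dependence on policy size and horizon, for which we have not optimized the value $n^3$.

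# Supplementary Material

## A. Proof of Theorem 1

Throughout this section, $C$ denotes absolute constants that may change from line to line. Besides symmetrization and the inequalities of Hoeffding and McDiarmid, we use four published results.

- **Matrix-forest theorem** (Chebotarev & Agaev, 2002, Theorem 3′). Let $P$ be a stochastic matrix and $\lambda\ge0$. Give each arc $i\to j$ with $i\ne j$ the weight $\lambda P_{ij}$, and weight a forest by the product of its arc weights. Let $G$ be the total weight of spanning forests whose trees are directed towards their roots. Let $G_{ij}$ be the total weight of those in which the tree containing $i$ has root $j$. Then $(I+\lambda(I-P))^{-1}_{ij}=G_{ij}/G$.
- **Entropy of convex functions** (Bronshtein, 1976). The convex functions on $[0,1]^d$ that are $B$-Lipschitz and bounded in absolute value by $B$ have a sup-norm $\epsilon$-cover of size at most $\exp(C_d(B/\epsilon)^{d/2})$.
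- **Dudley's inequality** (Vershynin, 2018, Chapter 8). Let a finite class of $[0,1]$-valued functions have sup-norm covering numbers $\mathcal N(\epsilon)$. For any $k$ points $\theta^j$ and independent uniform signs $\zeta_j$, we have $E\max_f\sum_{j\le k}\zeta_jf(\theta^j)\le C\sqrt k\int_0^1\sqrt{\ln\mathcal N(\epsilon)}\,d\epsilon$.
- **VC inequality** (Vershynin, 2018, Chapter 8). Over a class of sets of VC-dimension $k\ge1$, the expected largest difference between true probabilities and empirical frequencies from $K$ samples is at most $C\sqrt{k/K}$.

Normalize values by

$$f_\pi(\theta)=\frac12+\frac{(1-\gamma)V(\pi,\theta)}{4R_{\max}}\in\Big[\frac14,\frac34\Big].$$

Write $\bar f_\pi$ and $\hat f_\pi$ for the prior mean and the sample mean of $f_\pi$.

**Lemma 1.** *Let $|\pi|=n$ and $N=n|S|$. Then $f_\pi=F_+/(F_++F_-)$, where each of $F_\pm$ is a nonzero, nonnegative combination of the functions $2^{k\cdot x}$ with $k\in\{0,\dots,rN\}^d$.*

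*Proof.* The pairs (node, state) form a Markov chain on $N$ states. Its initial distribution $\nu$ does not depend on $\theta$, and its transition probabilities $P_{ij}$ are sums of entries of $Q_\theta$. For a pair $j$ with state $s$ and action $a$, put

$$R_\pm(j)=\sum_{s',o}Q_\theta(s',o\mid s,a)\Big(\frac12\pm\frac{R(s,a,s')}{4R_{\max}}\Big).$$

Then $R_\pm(j)\ge1/4$ and $R_+(j)+R_-(j)=1$.

With $\lambda=\gamma/(1-\gamma)$, we have $(1-\gamma)(I-\gamma P)^{-1}=(I+\lambda(I-P))^{-1}$. Define $G_\pm=\sum_{i,j}\nu_iG_{ij}R_\pm(j)$. The matrix-forest theorem gives $f_\pi=G_+/G$ and $G_++G_-=G$. The forest without arcs has weight 1, so $G_\pm\ge G/4>0$.

A forest has at most $N-1$ arcs. Thus $G_\pm$ are polynomials of degree at most $N$ in the entries of $Q_\theta$, with nonnegative coefficients. Let $J=\prod_i(1+2^{x_i})^r$. Both $J$ and every entry of $JQ_\theta$ are nonnegative combinations of $2^{k\cdot x}$ with $k\in\{0,\dots,r\}^d$. Therefore $F_\pm=J^NG_\pm$ have the required form. ∎

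**Lemma 2.** *For either choice of $U$ in Theorem 1 and every $n$,*

$$E\max_{|\pi|=n}(\hat f_\pi-\bar f_\pi)\le C\sqrt{U(n)/K}.$$

*Proof.* The functions $\phi_\pm=\log_2F_\pm$ are logarithms of sums of exponentials, so they are convex in $x$. Their gradients are averages of exponents $k$, so their partial derivatives lie in $[0,rN]$. Moreover,

$$f_\pi=\frac1{1+2^{\phi_--\phi_+}}$$

is a 1-Lipschitz function of $\phi_+-\phi_-$. Since $f_\pi\in[1/4,3/4]$, we have $|\phi_+-\phi_-|\le2$ everywhere.

Fix a cube $z+[0,1]^d$, and subtract the constant $\phi_+(z)$ from both functions. On this cube both are then convex, $5rN$-Lipschitz, and bounded by $3rN+2\le5rN$. Covering each to accuracy $\epsilon/2$ shows that the restrictions of the functions $f_\pi$ to the cube satisfy

$$\ln\mathcal N(\epsilon)\le C(rN/\epsilon)^{d/2}.$$

Because $d<4$, Dudley's integral converges and is at most $C(rN)^{d/4}$.

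Let $K_z$ be the number of samples with $x\in z+[0,1)^d$. Symmetrize, split the sum by cubes, and apply Dudley's inequality conditionally on the samples. This gives

$$E\max_\pi(\hat f_\pi-\bar f_\pi)\le\frac2K\sum_zE\max_\pi\sum_{k:\,\theta^k\text{ in cube }z}\zeta_kf_\pi(\theta^k)\le\frac{C(rN)^{d/4}}K\sum_zE\sqrt{K_z}.$$

Since $E\sqrt{K_z}\le\sqrt{Kb_z}$, the first claim follows.

Now let $d=1$, with an arbitrary prior. By Lemma 1, the set $\{f_\pi>t\}$ is the set where a polynomial in $2^x$ of degree at most $rN$ is positive. It is therefore a union of at most $rN+1$ intervals. Such unions have VC-dimension $2(rN+1)$. The VC inequality and the identity $f_\pi=\int_0^1\mathbf 1\{f_\pi>t\}\,dt$ give the second claim. ∎

*Proof of Theorem 1.* Apply McDiarmid's inequality to the maximum in Lemma 2, with failure probability $\tau/(4n^2)$ for size $n$. These probabilities sum to less than $\tau/2$. Since $\ln n\le U(n)$, with probability at least $1-\tau/2$ every graph satisfies

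$$\hat f_\pi-\bar f_\pi\le C\sqrt{\frac{U(|\pi|)+\ln(2/\tau)}K}.$$

The policy $\pi^\star$ does not depend on the sample. By Hoeffding's inequality, $\bar f_{\pi^\star}-\hat f_{\pi^\star}\le\sqrt{\ln(2/\tau)/(2K)}$ with probability at least $1-\tau/2$. Finally,

$$V_{\pi^\star}-V_{\hat\pi}=(V_{\pi^\star}-\hat V_{\pi^\star})+(\hat V_{\pi^\star}-\hat V_{\hat\pi})+(\hat V_{\hat\pi}-V_{\hat\pi}).$$

The middle term is at most $\delta$. The other two are the deviations just bounded, multiplied by $4R_{\max}/(1-\gamma)$. ∎

## B. Proof of Theorem 2

Set $\eta=\kappa/14336$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $\eta$ only. We construct the filters, then the graphs $\pi_\sigma$, and finally the priors.

**Lemma 3.** *For every $m$, there are $m$ levels for a coin, and a filter for each level, with the following property. At any of these levels, the corresponding filter accepts with probability at least $1-\eta$, and the acceptance probabilities of all other filters sum to at most $\eta$. This can be achieved in either of two ways:*

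*(a) The levels lie in $[1,2]$. Each filter has $O(m)$ nodes and expected duration $O(m^2)$.*

*(b) The levels lie in $[1,\infty)$, and the task is extended by $m+1$ known coins. Each filter has six nodes and finite expected duration.*

*Proof.* Choose an integer $\ell$ with $2^{3-\ell/2}\le\eta$. We interleave the levels $\xi_k$ with thresholds,

$$t_0<\xi_1<t_1<\dots<\xi_m<t_m.$$

For each $t_j$ we build a *comparator*, which reports whether the level is above or below $t_j$. Its error probability at level $\xi_k$ will satisfy

$$e_j(k)\le2^{1-\ell|j-k+1/2|}. \tag{4}$$

Summing two geometric series then gives $\sum_je_j(k)\le2^{3-\ell/2}\le\eta$.

Filter $j$ runs its own copies of the comparators for $t_{j-1}$ and $t_j$. It accepts if they report "above" and "below", respectively. At level $\xi_k$, filter $k$ rejects with probability at most $e_{k-1}(k)+e_k(k)\le\eta$. Filter $j$ accepts with probability at most $e_{j-1}(k)$ if $j>k$, and at most $e_j(k)$ if $j<k$. These terms are distinct, so they sum to at most $\eta$. It remains to build the comparators.

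(a) Let $t_j=1+j/m$, $\xi_k=1+(k-\frac12)/m$ and $L=\ell m$. The comparator for a threshold $t$ walks on $\{-L,\dots,L\}$, starting at 0. It reports "above" at $L$ and "below" at $-L$.

At an interior site $z$, let $a_z=\lfloor zt\rfloor-\lfloor(z-1)t\rfloor\in\{1,2\}$. A round at $z$ begins by tossing the unknown coin. On outcome 0, the walk moves left. On outcome 1, it moves right if $a_z$ successive fair flips all show 1, and it starts a new round at $z$ as soon as one shows 0. Each site uses at most three nodes.

Suppose the coin has bias $u$ and level $\xi\in[1,2]$. A round moves left with probability $1-u\ge1/5$ and right with probability $u2^{-a_z}\ge1/6$. The ratio of these probabilities is $2^{a_z-\xi}=\rho_z/\rho_{z-1}$, where

$$\rho_z=2^{\lfloor zt\rfloor-z\xi},\qquad\text{so that}\qquad\frac{\rho_{z'}}{\rho_z}\le2^{1+(z'-z)(t-\xi)}\quad\text{for all }z,z'. \tag{5}$$

By the gambler's ruin formula, the walk from $z$ reaches $z_+$ before $z_-$ with probability $\sum_{z_-\le i<z}\rho_i\big/\sum_{z_-\le i<z_+}\rho_i$. Hence

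$$\frac{\Pr(\text{above})}{\Pr(\text{below})}=\frac{\sum_{z=0}^{L-1}\rho_{z-L}}{\sum_{z=0}^{L-1}\rho_z}.$$

Applying (5) term by term bounds the error probability by $2^{1-L|t-\xi|}$, whether $\xi<t$ or $\xi>t$. This is (4).

For the duration, first suppose $\xi<t$. From $z-1$, the walk reaches $-L$ before $z$ with probability $\rho_{z-1}/\sum_{i=-L}^{z-1}\rho_i$, which is at least $1/(4L)$ by (5). If $\xi>t$, the walk from $z+1$ reaches $L$ before $z$ with probability $\rho_z/\sum_{i=z}^{L-1}\rho_i\ge1/(4L)$. In both cases, each round at $z$ is the last one there with probability at least $1/(24L)$. The expected number of steps is thus at most $3\cdot24L\cdot2L=O(m^2)$.

(b) Let $t_j=1+j\ell$ and $\xi_k=1+(k-\frac12)\ell$. Add a known coin with log-odds $t_j$ for each $j$. The comparator tosses the unknown coin and this known coin in pairs until the outcomes differ. It reports "above" if the unknown coin then shows 1. This uses three nodes and has finite expected duration. The odds of "above" are $2^{\xi-t_j}$, which gives (4). ∎

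**Lemma 4.** *Suppose the filters for coin $i$ have at most $N_i$ nodes, and all filters have expected duration at most $T_0$. For every table $\sigma$, the graph of Section 3.2 satisfies*

$$|\pi_\sigma|=O\Big(\sum_{i<d}m_1\cdots m_iN_i+\frac M{hv}+m_d2^h+m_dN_d\Big). \tag{6}$$

*In every cell $c$, it opens door $\sigma(c)$ with probability at least $1-3\eta$, and $E[T]=O(M(T_0+\log M))$.*

*Proof.* The four terms in (6) correspond to the four steps. In step 1, the filters and trees for coin $i$ use $O(m_1\cdots m_iN_i)$ nodes. Step 2 uses $M/m_d$ trees, each with fewer than $2m_d/(hv)$ nodes. Step 3 uses at most $(m_d/h)2^h$ trees, each with $h-1$ nodes. Step 4 uses $2m_d$ filters and two door nodes.

Let $\alpha_i(j)$ be the acceptance probability of filter $j$ for coin $i$ in the true cell $c$. Trials are independent and identically distributed. A trial accepts the candidate $c'$ with probability $M^{-1}\prod_i\alpha_i(c_i')$, and then opens door $\sigma(c')$. By Lemma 3, the candidate eventually accepted equals $c$ with probability

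$$\prod_{i=1}^d\frac{\alpha_i(c_i)}{\sum_j\alpha_i(j)}\ge(1-\eta)^d\ge1-3\eta.$$

Each trial succeeds with probability at least $(1-3\eta)/M$ and has expected duration $O(T_0+\log M)$. Wald's identity gives the bound on $E[T]$. ∎

**Lemma 5.** *For each entry $\Phi$ of Table 1, under the conditions on $n$, $w$ and $\gamma$ in Theorem 2, the task can be chosen with $M=\Theta(\Phi)$ cells so that every table $\sigma$ has $|\pi_\sigma|\le n$ and*

$$\sigma(c)\,\mu_{\pi_\sigma}(c)\ge1-7\eta\qquad\text{for all }c. \tag{7}$$

*The task and its hypotheses meet the restrictions on actions and support in Theorem 2.*

*Proof.* The left entry for $d=3$ covers the entire last row of Table 1, after adding unused parameters fixed at $1/2$. Five cases remain.

Let $q$ be the largest power of two with $C_0q^4\le n$, where $C_0\ge8$ is a constant chosen below. Let $H$ be the largest power of two at most $\log_2q$, and let $W$ be the largest power of two at most $w$. Then $2^H\le q$. Since $w\le n^{1/5}$ and $q=\Theta(n^{1/4})$, we also have $WH\le q$ for large $n$. Choose the parameters as in Table 2.

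*Table 2.* Parameters of the construction.

| Column | $d$ | Filters | $m_1,\dots,m_d$ | $h$ | $v$ | $M$ |
|---|---|---|---|---|---|---|
| left | 1 | (a) | $q^2$ | 1 | 2 | $q^2$ |
| left | 2 | (a) | $q^2,\ q^2$ | 1 | 2 | $q^4$ |
| left | 3 | (a) | $q^2,\ q,\ qWH$ | $H$ | $W$ | $q^4WH$ |
| right | 1 | (b) | $q^4$ | 1 | 2 | $q^4$ |
| right | 2 | (b) | $q^2,\ q^2WH$ | $H$ | $W$ | $q^4WH$ |

In every row, $M=\Theta(\Phi)$. We have $N_i=O(m_i)$ for filters (a) and $N_i=6$ for filters (b), so every term of (6) is $O(q^4)$. For example, the third row has

$$m_1^2=m_1m_2^2=\frac M{hv}=q^4,\qquad m_32^h\le q^3,\qquad m_3^2\le q^4.$$

The implied constant does not depend on $C_0$, so a sufficiently large $C_0$ ensures $|\pi_\sigma|\le n$. The first three rows use at most seven actions and have levels in $[1,2]$. The last two use at most $q^4+7\le n$ actions.

In the first three rows, $T_0=O(q^4)$ and $M\le q^5$. Hence $E[T]=O(n^{9/4})$, and $(1-\gamma)E[T]\le\eta$ for $\gamma\ge1-n^{-3}$ and large $n$. In the last two rows, the same inequality holds for $\gamma$ sufficiently close to 1. Since $1-\gamma^T\le(1-\gamma)T$, Lemma 4 gives

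$$\sigma(c)\mu_{\pi_\sigma}(c)\ge E[\sigma(c)Y]-E[1-\gamma^T]\ge1-6\eta-\eta. \qquad ∎$$

*Proof of Theorem 2.* Take the task from Lemma 5, with $n_0$ large enough that $M\ge48$. Put

$$\omega=\min\{1,\sqrt{M/K}\},\qquad\varepsilon=\frac\omega{32},\qquad\Delta=\frac{\omega}{256(1-\gamma)}.$$

For each table $\sigma$, let the prior $b_\sigma$ give $\theta(c,y)$ probability $(1+\varepsilon y\sigma(c))/(2M)$. Let $D_c$ be the sum of the signs $y$ of the samples in cell $c$. By (3), every policy satisfies

$$(1-\gamma)V_\pi=\frac\varepsilon M\sum_cg_c\,\sigma(c)\mu_\pi(c),\qquad(1-\gamma)\hat V_\pi=\frac1K\sum_cg_c\,D_c\,\mu_\pi(c). \tag{8}$$

Draw $\sigma$ uniformly, and then draw the sample from $b_\sigma$. We have $E[D_c^2]\le K/M+\varepsilon^2K^2/M^2\le2K/M$, so $E\sum_c|D_c|\le\sqrt{2KM}$. By Markov's inequality, the event

$$\mathcal E=\Big\{\sum_c|D_c|\le8\sqrt{KM}\Big\}$$

has probability at least $3/4$. Since $\sum_c|D_c|\le K$ always holds, $\mathcal E$ also implies $\sum_c|D_c|\le8\omega K$.

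*Small graphs are nearly optimal.* Let $\hat\sigma(c)$ be the sign of $D_c$, with ties broken arbitrarily. By (8), no policy has $(1-\gamma)\hat V_\pi$ greater than $K^{-1}\sum_cg_c|D_c|$. By (7), the graph $\pi_{\hat\sigma}$ attains at least a fraction $1-7\eta$ of this value. On $\mathcal E$, therefore,

$$\hat V_{\hat\pi^\star}-\hat V_{\pi_{\hat\sigma}}\le\frac{56\eta\omega}{1-\gamma}=\kappa\Delta.$$

In the same way, $V_{\pi^\star}-V_{\pi_\sigma}\le7\eta\varepsilon/(1-\gamma)\le\kappa\Delta$. Thus the second event of the theorem holds on $\mathcal E$.

*The regret is large.* Condition on a sample in $\mathcal E$ and on the algorithm's randomness. This fixes $\hat\pi$. The likelihood factors over cells, so the signs $\sigma(c)$ are conditionally independent, with means $\tanh(D_c\operatorname{artanh}\varepsilon)$. These means have absolute value at most $\varepsilon|D_c|$, because $D_c$ is an integer and $\tanh$ is subadditive on $[0,\infty)$.

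It follows that $X=\sum_c\sigma(c)\mu_{\hat\pi}(c)$ has conditional mean at most $8\varepsilon\sqrt{KM}\le M/4$ and conditional variance at most $M$. By Chebyshev's inequality, $X\le M/2$ with conditional probability at least $1-16/M\ge2/3$. In that case, (7), (8) and $1/2\le g_c\le1$ give

$$(1-\gamma)(V_{\pi_\sigma}-V_{\hat\pi})\ge\frac\varepsilon M\sum_cg_c\big(1-\sigma(c)\mu_{\hat\pi}(c)\big)-7\eta\varepsilon\ge\frac{\varepsilon(M-X)}{2M}-7\eta\varepsilon\ge\frac\varepsilon8 .$$

Since $V_{\pi^\star}\ge V_{\pi_\sigma}$ and $\varepsilon/8=(1-\gamma)\Delta$, the first event of the theorem holds.

Averaged over $\sigma$, both events occur with probability at least $\frac34\cdot\frac23=\frac12$. Some fixed $\sigma$ therefore achieves this probability. ∎

## C. The Fully Observable Variant

Section B uses the task only through its coins and equation (3). It therefore applies unchanged to the variant of Section 3.3, which has $v+2$ states, each observed directly.

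For the upper bounds with an unknown bit $y$, Lemma 1 applies separately to each value of $y$. In Lemma 2, split the samples by $y$ as well as by cube. This multiplies the spread by at most $\sqrt2$. In the second part of that lemma, the VC-dimension at most doubles. Theorem 1 thus holds with a larger absolute constant.
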